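# Concentration of goods in a spatial Pareto exchange economy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much trade can concentrate goods in the spatial exchange economy of Bacon, Carlier and Nazaret, when the region is a convex body of $\mathbb R^d$, the transport cost is $|x-y|^p/p$, and the concave utility does not depend on the location but is otherwise unknown. For $p=2$, we prove that bounded endowments give a weak $L^2$ bound on the optimal allocation, uniformly in the utility, and that the exponent $2$ is sharp in every dimension. For $0<p<1$ and $d=1$, we obtain an $L^\infty$ bound, uniformly over continuous, monotone and sublinear utilities. For every other pair $(p,d)$ and a suitable number of goods, the optimal allocations are not even uniformly integrable.

**Keywords:** spatial exchange economy, optimal transport, multi-species JKO scheme, Monge–Ampère equation, concave transport costs.

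**MS Classification:** 49Q22, 91B72, 35B45.

## 1 Introduction

In the model of Bacon, Carlier and Nazaret [3], $N$ goods are initially spread over a region. Their final densities maximize the integral of a concave utility minus the cost of transporting each good. It is shown in [3] that an integrable optimum exists, and the simulations presented there display peaks which the endowments do not have. The present article asks how high such peaks can be. Since preferences are not observed, we look for bounds which do not depend on the utility.

When the utility is concave and the same everywhere, one might expect trade only to spread the goods out. To see why this fails with several goods, think of coal and firewood, one unit of coal giving as much heat as $L$ units of wood. Wood is hauled to the places where coal is most expensive, and it is burnt there at a density $L$ times that of the coal it replaces. The question is how much mass can be piled up in this way when $L$ is large.

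We answer this question for the costs $|x-y|^p/p$ on convex bodies of $\mathbb R^d$ and location-independent utilities. For bounded endowments, there are three regimes.

- If $p=2$, the region where the final density exceeds $t$ has volume at most $C/t^2$, for every concave utility, and this rate is attained with two goods. For endowments in $L^r$, the sharp exponent is $2-1/r$. Neither exponent depends on the dimension.
- If $0<p<1$ and $d=1$, the final density is bounded by a constant depending only on $N$, $p$ and the supremum of the endowments, for every continuous utility satisfying the assumptions of [3].
- In all other cases, with a suitable number of goods, a fixed amount of mass can be piled up to an arbitrary height.

In particular, the exponents $p=0.3$, $1$ and $2$ of the one-dimensional simulations of [3] belong to three different regimes.

As noted in [3], the quadratic problem has the structure of a step of the scheme of Jordan, Kinderlehrer and Otto [9] for a system. For one species, such a step satisfies a maximum principle, see Santambrogio [14, Chapter 7]. For several species and a general convex energy, the only energy-independent integrability estimate we know of is the $L\log L$ bound given by the decay of entropy. It comes from the flow interchange technique of Matthes, McCann and Savaré [11]; see [6], [7] and the survey of Dus and Jüngel [8] for its use in systems. Better bounds are known under structural assumptions. Examples are the $L^\infty$ bound of Agueh and Carlier [2] for barycenters and, for evolution problems, the $L^\infty$ bound of Laurençot and Matioc [10] for two species with a quadratic energy and the $L^2$ duality estimate of Pierre and Schmitt [13]. For $p>1$, $p\neq2$, Brizzi and Portinale [4] showed that the barycenter of a bounded density and of Dirac masses can be unbounded, because the Hessian of the cost degenerates or blows up at the origin. Our negative results exploit the same feature, but with all endowments bounded.

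The quadratic estimate is obtained by applying the Alexandrov–Bakelman–Pucci method, in the sliding paraboloid form used by Cabré [5], to the surplus of the consumers. The key observation is that this surplus is touched from below, at almost every location, by a paraboloid whose opening is the total quantity consumed there. We combine this with the concavity of $\det^{1/d}$, as in McCann [12] and in [2]. To prove sharpness, we prescribe prices and quantities and recover a utility in the manner of Afriat [1].

Section 2 fixes the setting and recalls the optimality conditions. The quadratic estimate is proved in section 3, and its sharpness in section 4. Section 5 deals with the other exponents.

## 2 Assumptions and notations

The region $X$ is a compact convex subset of $\mathbb R^d$ with nonempty interior. The Lebesgue measure of a set $E$ is denoted by $|E|$, and absolutely continuous measures are identified with their densities. Given $p>0$, we set
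$$c(x,y):=h(y-x),\quad h(v):=\frac{|v|^p}{p},\qquad T_c(\mu,\nu):=\min_{\gamma\in\Pi(\mu,\nu)}\int_{X\times X}c\,\mathrm d\gamma ,$$
where $\Pi(\mu,\nu)$ is the set of transport plans between $\mu$ and $\nu$.

The endowments $\alpha_1,\dots,\alpha_N\in L^1(X)$ are nonnegative and have positive mass. We denote by $\mathcal A$ the set of $\beta\in L^1(X,\mathbb R^N_+)$ such that $\int_X\beta_i=\int_X\alpha_i$ for every $i$. For $\beta\in\mathcal A$, we write
$$\rho:=\sum_{i=1}^N\beta_i,\qquad Q:=\int_X\rho=\sum_{i=1}^N\int_X\alpha_i .$$
The utility $U:\mathbb R^N_+\to\mathbb R\cup\{-\infty\}$ satisfies
$$U\text{ is concave and usc, and }\ U\Big(\frac1{|X|}\int_X\alpha\Big)>-\infty. \tag{2.1}$$
The Pareto problem reads
$$\sup_{\beta\in\mathcal A}J_U(\beta),\qquad J_U(\beta):=\int_XU(\beta(y))\,\mathrm dy-\sum_{i=1}^NT_c(\alpha_i,\beta_i). \tag{2.2}$$
Since $U$ lies below an affine function, the value of (2.2) is finite. By Fatou's lemma and concavity, $J_U$ is usc for the weak topology of $L^1$. If $p>1$, then $T_c(\alpha_i,\cdot)$ is strictly convex (see [14, Section 7.2]), so (2.2) has at most one solution.

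We call $U$ *standard* if it is finite, continuous, concave, nondecreasing and sublinear. The last condition means that for every $\delta>0$ one has $U(b)\le\delta|b|_1+C_\delta$, where $|b|_1:=\sum_i|b_i|$. Standard utilities satisfy all the assumptions of [3].

Given prices $\varphi\in C(X)^N$, consider the closed sets
$$\Gamma_i:=\{(x,y)\in X^2:\ \varphi_i(z)-c(x,z)\le\varphi_i(y)-c(x,y),\ \forall z\in X\}$$
and the two conditions
$$\text{for each }i,\text{ some }\gamma_i\in\Pi(\alpha_i,\beta_i)\text{ is concentrated on }\Gamma_i, \tag{2.3}$$
$$\text{for a.e. }y,\quad\beta(y)\text{ maximizes }b\mapsto U(b)-\varphi(y)\cdot b\text{ on }\mathbb R^N_+. \tag{2.4}$$

**Proposition 2.1** ([3]). *If $U$ is standard, then (2.2) has a solution. Every solution satisfies (2.3)-(2.4) for some $\varphi\in C(X)^N$ with the further property that, for every $i$ and every $y\in X$, there is an $x$ with $(x,y)\in\Gamma_i$.*

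This is the content of Propositions 3.1 and 3.4 and of section 4.1 in [3]. The further property is obtained by replacing $\varphi_i$ with its double $c$-transform, as in the proof of their Proposition 3.4. We shall also need the converse.

**Lemma 2.2.** *If $U$ is standard and $\beta\in\mathcal A$ satisfies (2.3)-(2.4), then $\beta$ solves (2.2), and every solution satisfies (2.4) with the same $\varphi$.*

*Proof.* Let $\tilde\beta\in\mathcal A$. By (2.3) and Kantorovich duality, $T_c(\alpha_i,\tilde\beta_i)-T_c(\alpha_i,\beta_i)\ge\int_X\varphi_i(\tilde\beta_i-\beta_i)$. Hence
$$J_U(\tilde\beta)-J_U(\beta)\le\int_X\big[U(\tilde\beta)-\varphi\cdot\tilde\beta\big]-\big[U(\beta)-\varphi\cdot\beta\big],$$
and the integrand is nonpositive by (2.4). □

Two observations will be used in the examples. First, if $d=1$ and $p\ge1$, then (2.3) holds as soon as
$$\varphi_i(y)=\int_0^yh'(s-S_i(s))\,\mathrm ds,\quad S_i:X\to\mathbb R\text{ nondecreasing},\quad {S_i}_\#\beta_i=\alpha_i, \tag{2.5}$$
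where we assume $0\in X$ and set $h'(0)=0$. Indeed, the derivative of $z\mapsto\varphi_i(z)-h(z-S_i(y))$ is nonnegative for $z<y$ and nonpositive for $z>y$.

Second, (2.3)-(2.4) are preserved when $X$ is replaced by $X\times[0,1]^k$, provided the densities and prices do not depend on the new variables and the plans leave these variables fixed. Our examples therefore extend to all higher dimensions.

*Remark 2.3.* Some restriction on how $U$ depends on the location is necessary. Any bounded $\beta\in\mathcal A$ is optimal for $U(y,b)=\sum_i\varphi_i(y)\min(b_i,\beta_i(y))$, where the $\varphi_i$ are positive Kantorovich potentials. On the other hand, good-dependent costs $\lambda_ic$ reduce to our setting upon replacing $(\alpha_i,\beta_i)$ by $(\lambda_i\alpha_i,\lambda_i\beta_i)$.

## 3 The quadratic cost

### 3.1 An estimate on the Hessians of the prices

Let $p=2$, let $U$ be standard, and take $\beta$ and $\varphi$ as in Proposition 2.1. Set
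$$u_i(y):=\tfrac12|y|^2-\varphi_i(y).$$
The relation $(x,y)\in\Gamma_i$ means that $x$ is a subgradient of $u_i$ at $y$. Thus $u_i$ is convex, $\nabla u_i\in X$ a.e., and ${\nabla u_i}_\#\beta_i=\alpha_i$.

Hessians of convex functions are understood in the a.e. sense of Alexandrov. We use two classical facts, see [12, Section 4] or [15, Section 4.1]. The first is the Monge–Ampère equation
$$\beta_i=\alpha_i(\nabla u_i)\det D^2u_i\quad\text{a.e. on }\{\beta_i>0\}. \tag{3.1}$$
The second is that $\int_A\det D^2w\le|\partial w(A)|$ for every convex $w$ and every Borel subset $A$ of the interior of $X$.

**Lemma 3.1.** *Let $H(y):=\sum_i\beta_i(y)D^2u_i(y)$. For every $t>0$,*
$$\int_{\{\rho\le t\}}\det H\le d\,Q\,t^{d-1}. \tag{3.2}$$

*Proof.* For $b\in\mathbb R^N_+$ with $|b|_1\le t$, the function
$$w_b(z):=\frac{|z|^2}2+\frac{U(b)-\varphi(z)\cdot b}{t}=\frac{U(b)}t+\Big(1-\frac{|b|_1}t\Big)\frac{|z|^2}2+\sum_{i=1}^N\frac{b_i}t\,u_i(z)$$
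is convex on $X$. So is $w:=\max_bw_b$, where the maximum is over all such $b$.

Let $y$ be an interior point at which $w,u_1,\dots,u_N$ have second order expansions; almost every point has this property. If $w(y)=w_b(y)$, then $w-w_b$ is minimal at $y$, so that
$$\nabla w(y)=\Big(1-\frac{|b|_1}t\Big)y+\sum_{i=1}^N\frac{b_i}t\nabla u_i(y),\qquad D^2w(y)\ge D^2w_b(y). \tag{3.3}$$
Since $X$ is convex, $\nabla w(y)\in X$. Therefore
$$\int_X\det D^2w\le|X|. \tag{3.4}$$

By (2.4), for a.e. $y$ in $\{\rho\le t\}$ we may take $b=\beta(y)$ in (3.3). This gives $D^2w\ge(1-\rho/t)I+H/t$. The determinant is superadditive on nonnegative symmetric matrices, so
$$\det D^2w\ge\Big(1-\frac\rho t\Big)^d+t^{-d}\det H\quad\text{a.e. on }\{\rho\le t\}.$$
Together with (3.4) and Bernoulli's inequality, this yields
$$t^{-d}\int_{\{\rho\le t\}}\det H\le\int_X\Big[1-\Big(1-\frac\rho t\Big)_+^d\Big]\le\frac dt\int_X\rho=\frac{dQ}t.\qquad\square$$

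### 3.2 Existence and tail bounds

The next result requires neither monotonicity nor a growth condition on $U$.

**Theorem 3.2.** *Assume $p=2$ and (2.1). Then (2.2) has a unique solution $\beta$. For all positive $t,M_1,\dots,M_N$, setting $M:=\sum_iM_i$, it satisfies*
$$\int_X(\rho-t)_+\le\frac{d^2MQ}{t}+(d+1)\sum_{i=1}^N\int_{\{\alpha_i>M_i\}}\alpha_i. \tag{3.5}$$
*If $d=1$ and $\alpha_i\le M_i$ for every $i$, then moreover*
$$\int_X\rho^2\le MQ. \tag{3.6}$$

*Proof.* **Step 1: standard utilities.** Let $\hat\beta_i:=\beta_i\mathbf 1_{\{\alpha_i(\nabla u_i)\le M_i\}}$ and $\hat\rho:=\sum_i\hat\beta_i$. Since ${\nabla u_i}_\#\beta_i=\alpha_i$, we have
$$\int_X(\rho-\hat\rho)=\sum_{i=1}^N\int_{\{\alpha_i>M_i\}}\alpha_i. \tag{3.7}$$
By (3.1), $\det D^2u_i\ge\hat\beta_i/M_i$ a.e. Minkowski's determinant inequality, followed by Jensen's inequality with weights $M_i/M$, gives
$$(\det H)^{1/d}\ge\sum_{i=1}^NM_i\Big(\frac{\hat\beta_i}{M_i}\Big)^{1+1/d}\ge M\Big(\frac{\hat\rho}M\Big)^{1+1/d}.$$
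In other words, $M\det H\ge\hat\rho^{\,d+1}$. If $d=1$ and $\hat\rho=\rho$, letting $t\to\infty$ in (3.2) proves (3.6).

In general, Bernoulli's inequality gives
$$\rho-(d+1)(\rho-\hat\rho)\le\rho^{-d}\hat\rho^{\,d+1}\le M\rho^{-d}\det H\quad\text{a.e. on }\{\rho>0\}. \tag{3.8}$$
Writing $\rho^{-d}=d\int_\rho^\infty s^{-d-1}\mathrm ds$ and using (3.2), we get
$$\int_{\{\rho>t\}}\rho^{-d}\det H=d\int_t^\infty s^{-d-1}\Big(\int_{\{t<\rho\le s\}}\det H\Big)\mathrm ds\le\frac{d^2Q}t.$$
Integrating (3.8) over $\{\rho>t\}$ and using (3.7) proves (3.5).

Taking $M_i=\sqrt t$ shows that the elements of $\mathcal A$ which satisfy (3.5) for all values of the parameters form a uniformly integrable set. The left-hand sides of (3.5) and (3.6) are weakly lsc. So every sequence in $\mathcal A$ satisfying the estimates of the theorem has a subsequence converging weakly in $L^1$ to some $\beta\in\mathcal A$ which satisfies them too.

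**Step 2: finite, continuous and nondecreasing utilities.** The utilities $U_n:=\min(U,n)$ are standard. Let $\beta^n$ be the corresponding solutions, and let $\beta$ be a weak limit of a subsequence. For every $\tilde\beta\in\mathcal A$, upper semicontinuity and monotone convergence give
$$J_U(\beta)\ge\limsup_nJ_{U_n}(\beta^n)\ge\lim_nJ_{U_n}(\tilde\beta)=J_U(\tilde\beta).$$
Thus $\beta$ is the solution of (2.2).

**Step 3: the general case.** For large $n$, the function
$$U_n(b):=\sup_{b'\in\mathbb R^N_+}\{U(b')-n|b-b'|_1\}$$
is finite, concave and $n$-Lipschitz for $|\cdot|_1$. It decreases to $U$ as $n\to\infty$. Adding $n\sum_ib_i$ makes $U_n$ nondecreasing and changes $J_{U_n}$ by a constant, so Step 2 applies to $U_n$. With $\beta^n$ and $\beta$ as before, we have for every large $k$
$$J_{U_k}(\beta)\ge\limsup_nJ_{U_k}(\beta^n)\ge\limsup_nJ_{U_n}(\beta^n)\ge\sup_{\mathcal A}J_U.$$
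Letting $k\to\infty$ shows, by monotone convergence, that $\beta$ solves (2.2). □

**Corollary 3.3.** *Assume $p=2$, (2.1) and $\alpha_i\in L^r(X)$ for every $i$, where $1<r\le\infty$. Then, for every $t>0$,*
$$|\{\rho\ge t\}|\le12\,d^2\,Q^{1-1/r}\Big(\sum_{i=1}^N\|\alpha_i\|_{L^r}\Big)\,t^{-(2-1/r)}. \tag{3.9}$$

*Proof.* Choose $M_i=\|\alpha_i\|_{L^r}(t/Q)^{1/r}$, so that $\int_{\{\alpha_i>M_i\}}\alpha_i\le\|\alpha_i\|_{L^r}(Q/t)^{1-1/r}$. Then (3.5) gives
$$\int_X(\rho-t)_+\le(d^2+d+1)(Q/t)^{1-1/r}\sum_{i=1}^N\|\alpha_i\|_{L^r}.$$
We conclude with $|\{\rho\ge t\}|\le\frac2t\int_X(\rho-t/2)_+$. □

*Remark 3.4.* Taking $U=-\tau F$ with $F$ convex gives a bound for one JKO step which depends neither on the time step $\tau$ nor on the energy $F$. Since $U$ may take the value $-\infty$, Wasserstein projections onto closed convex pointwise constraints are covered as well. No uniformity in the number of steps is claimed.

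## 4 Sharpness of the exponents

We now show that a good can be piled up inside any family of sufficiently short intervals. The price of a second good increases across the region, and consumers use it to tell the intervals apart. We give the construction for all $p>1$, since it is used again in section 5.

**Proposition 4.1.** *Let $p>1$, $X=[0,1]$ and $N=2$. Let $(J_k)$ be finitely or countably many disjoint open subintervals of $[\frac12,1]$. Let $1\le A_k\le L_k$ satisfy $\sum_kA_k|J_k|<\infty$ and*
$$\sum_k\theta_k\le\frac14,\qquad\text{where }\theta_k:=L_k(2|J_k|)^{p-1}. \tag{4.1}$$
*Let $I_k$ be the open interval concentric with $J_k$ of length $A_k|J_k|/L_k$, and set $\alpha_1:=\sum_kA_k\mathbf 1_{J_k}$. Then there are an endowment $\alpha_2\le1$ and a standard utility for which the solution of (2.2) has $\beta_1=\sum_kL_k\mathbf 1_{I_k}$.*

*Proof.* Set $\beta:=\sum_k\beta^k$, where
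$$\beta^k:=\begin{cases}(0,2\theta_k)&\text{to the left of }I_k,\\(L_k,\theta_k)&\text{on }I_k,\\(0,0)&\text{to the right of }I_k.\end{cases}$$
Let $S_2(y):=y/2$ and $\alpha_2:={S_2}_\#\beta_2$. Since $\beta_2\le\frac12$, we have $\alpha_2\le1$. Let $S_1$ be the nondecreasing map which is the identity outside $\bigcup_kJ_k$, sends $I_k$ affinely onto $J_k$, and is constant on each component of $J_k\setminus I_k$. Then ${S_1}_\#\beta_1=\alpha_1$. Define $\varphi$ by (2.5), so that (2.3) holds.

On $J_k$, the function $y-S_1(y)$ is odd about the center, nonnegative on the left half, and at most $|J_k|/2$ in absolute value. Moreover $\varphi_2'\ge0$ on $X$, and $\varphi_2'\ge4^{1-p}$ on $[\frac12,1]$. Hence
$$\varphi_1\ge0,\qquad\varphi_1=0\text{ outside }\bigcup_kJ_k,\qquad L_k|\varphi_1'|\le\theta_k\varphi_2'\text{ on }J_k. \tag{4.2}$$

We claim that for every $k$ and all $y,z\in X$,
$$\int_y^z(\beta^k(y)-\beta^k(s))\cdot\varphi'(s)\,\mathrm ds\ge0. \tag{4.3}$$
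Suppose first that $y$ lies to the left of $I_k$. The integrand vanishes to the left of $I_k$, equals $\theta_k\varphi_2'-L_k\varphi_1'\ge0$ on $I_k$, and equals $2\theta_k\varphi_2'\ge0$ to the right. So (4.3) holds.

If $y$ lies to the right of $I_k$, the integrand vanishes to the right of $I_k$ and is nonpositive elsewhere. This again gives (4.3).

Finally, let $y\in I_k=(a,a')$. The integral vanishes for $z\in I_k$. For $z\ge a'$, it equals $g(z)-g(a')$, where $g:=L_k\varphi_1+\theta_k\varphi_2$. By (4.2), $g$ is nondecreasing on $J_k$. Beyond the right endpoint $e$ of $J_k$, we have $g(z)\ge\theta_k\varphi_2(e)=g(e)\ge g(a')$. The case $z\le a$ is symmetric, with $L_k\varphi_1-\theta_k\varphi_2$ in place of $g$. This proves the claim.

Set $W(z):=-\int_0^z\beta\cdot\varphi'$. Summing (4.3) over $k$ gives
$$W(z)+\varphi(z)\cdot\beta(y)\ge W(y)+\varphi(y)\cdot\beta(y),\qquad\forall y,z\in X. \tag{4.4}$$
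Define
$$U(b):=\min_{z\in X}\{W(z)+\varphi(z)\cdot b\}.$$
This function is concave and Lipschitz. It is nondecreasing because $\varphi\ge0$, and bounded above because $\varphi(0)=0$. It is therefore standard. By definition, $U(b)-\varphi(y)\cdot b\le W(y)$, and (4.4) shows that equality holds for $b=\beta(y)$. Thus (2.4) holds, and Lemma 2.2 concludes the proof. □

**Theorem 4.2.** *Let $p=2$, $N=2$, $X=[0,1]^d$, $1<r\le\infty$ and $q:=2-1/r$. Consider the economies with a standard utility, $\|\alpha_1\|_{L^r}\le1$ and $\alpha_2\le1$.*

1. *For every $t\ge1$, one of these economies has $|\{\beta_1\ge t\}|=t^{-q}/8$.*
2. *For every continuous $\Psi\ge0$ with $\limsup_{t\to\infty}\Psi(t)/t^q=\infty$, one of these economies has $\int_X\Psi(\beta_1)=\infty$.*

*Proof.* It is enough to treat $d=1$. Given $L_k\ge1$ and positive $\theta_k$ with $\sum_k\theta_k\le\frac14$, apply Proposition 4.1 with
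$$|J_k|=\frac{\theta_k}{2L_k},\qquad A_k=L_k^{1/r}.$$
The intervals fit in $[\frac12,1]$. We have $\int_X\alpha_1^r=\frac12\sum_k\theta_k\le1$ if $r<\infty$, and $\alpha_1\le1$ if $r=\infty$. Moreover $|I_k|=\frac12\theta_kL_k^{-q}$.

For the first assertion, take a single interval with $\theta_1=\frac14$ and $L_1=t$. For the second, take $\theta_k=2^{-k-2}$ for $k\ge1$, and choose $L_k$ so that $\Psi(L_k)\ge2^kL_k^q$. □

*Remark 4.3.* For $d=1$ and bounded endowments, (3.6) and Theorem 4.2 show that $L^2$ is exactly the right integrability class. For $d\ge2$, the rate $t^{-2}$ in (3.9) is optimal, but we do not know whether $\rho$ always belongs to $L^2$ itself.

## 5 Other power costs

### 5.1 Concave costs on the line

For a concave cost on an interval, the answer is better than for the quadratic cost.

**Theorem 5.1.** *Let $d=1$ and $0<p<1$. There is a constant $C=C(N,p)$ such that, if $U$ is standard and $\sum_i\alpha_i\le M$, then every solution of (2.2) satisfies $\rho\le CM$ a.e.*

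*Proof.* Multiplying $U$ by $p$, we may take $c(x,y)=|x-y|^p$. Let $\beta$ be a solution, with $\varphi$ and $\gamma_i$ as in Proposition 2.1. By (2.4), for all $y,z$ in a set of full measure,
$$\beta(y)\cdot(\varphi(y)-\varphi(z))\le\beta(z)\cdot(\varphi(y)-\varphi(z)). \tag{5.1}$$
We shall average this inequality in $z$ over a suitable interval. We write $v^*$ for the uncentered Hardy–Littlewood maximal function of $v$, extended by zero outside $X$.

Let $r_i(y):=\max\{|x-y|:(x,y)\in\Gamma_i\}$, which is usc in $y$. The restriction of $\gamma_i$ to $X\times\{r_i=0\}$ is concentrated on the diagonal. Hence
$$\beta_i\le\alpha_i\le M\quad\text{a.e. on }\{r_i=0\}. \tag{5.2}$$

Fix $y$ outside the exceptional sets in (5.1)-(5.2). Label the goods so that $r_1(y)\le\dots\le r_N(y)$, and pick $x_j$ with $(x_j,y)\in\Gamma_j$ and $|x_j-y|=r_j(y)$. Let $k$ be such that $r:=r_k(y)>0$ and $\beta_k(y)>0$, and set
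$$f(z):=\sum_{j\ge k}\beta_j(y)\big(|x_j-y|^p-|x_j-z|^p\big).$$
This function vanishes at $y$ and is smooth on $(y-r,y+r)$. Each of its terms is convex there, and the $k$-th term gives
$$f''\ge p(1-p)(2r)^{p-2}\beta_k(y).$$

If $f'(y)\ge0$, then $x_j>y$ for some $j\ge k$, and we set $I:=(y,y+r)$. Otherwise $x_j<y$ for some $j\ge k$, and we set $I:=(y-r,y)$. In both cases $I\subset X$, and Taylor's formula gives
$$\frac1r\int_If\ge\kappa\,\beta_k(y)\,r^p,\qquad\kappa:=\frac{p(1-p)}{24}.$$
For every $j$ and every $z\in I$, we have $\varphi_j(y)-\varphi_j(z)\ge|x_j-y|^p-|x_j-z|^p\ge-r^p$. Therefore
$$\frac1r\int_I\beta(y)\cdot(\varphi(y)-\varphi(z))\,\mathrm dz\ge r^p\Big(\kappa\beta_k(y)-\sum_{j<k}\beta_j(y)\Big). \tag{5.3}$$

We turn to the right-hand side of (5.1). Since $s^p-(s-r)_+^p\le rs^{p-1}$ for $s>0$, we have, for $\gamma_j$-a.e. $(x,z)\in X\times I$,
$$\varphi_j(y)-\varphi_j(z)\le|x-y|^p-|x-z|^p\le r|x-y|^{p-1}.$$
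Let $g$ be the first marginal of the restriction of $\sum_j\gamma_j$ to $X\times I$. Then $0\le g\le M$ and $\int g=\int_I\rho\le r\rho^*(y)$. Under these constraints, $\int|x-y|^{p-1}g(x)\,\mathrm dx$ is largest when $g=M$ on the interval of length $r\rho^*(y)/M$ centered at $y$. It follows that
$$\frac1r\int_I\beta(z)\cdot(\varphi(y)-\varphi(z))\,\mathrm dz\le\int_X|x-y|^{p-1}g(x)\,\mathrm dx\le\frac2pM^{1-p}\rho^*(y)^pr^p. \tag{5.4}$$

By (5.1)-(5.4), every index $k$ satisfies
$$\beta_k(y)\le M+\frac1\kappa\Big(\sum_{j<k}\beta_j(y)+\frac2pM^{1-p}\rho^*(y)^p\Big).$$
Induction on $k$ gives a constant $C_0=C_0(N,p)$ such that
$$\rho\le C_0\big(M+M^{1-p}(\rho^*)^p\big)\quad\text{a.e. in }X. \tag{5.5}$$

Fix $q\in(1,1/p)$. Since $\rho^*$ belongs to weak $L^1$ and $X$ is bounded, (5.5) implies $\rho\in L^q(X)$. Let $A\ge1$ be the norm of the maximal operator on $L^q(\mathbb R)$. By (5.5) and Young's inequality,
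$$\rho\le\frac{\rho^*}{2A}+C_1M$$
for some $C_1=C_1(N,p)$. Set $v:=(\rho-2C_1M)_+$. Then $\rho^*\le2C_1M+v^*$, so that $v\le v^*/(2A)$. Hence $\|v\|_{L^q}\le\frac12\|v\|_{L^q}$, and $v=0$. □

### 5.2 Unlimited concentration in the remaining cases

**Theorem 5.2.** *Assume either that $p\ge1$ and $p\ne2$, or that $0<p<1$ and $d\ge2$. There are a box $X\subset\mathbb R^d$, an integer $N$ and constants $M,m>0$ with the following property. For every $L>1$, there are a standard utility and endowments $\alpha_i\le M$ for which (2.2) has a unique solution, and this solution satisfies*
$$\beta_1\in\{0,L\}\ \text{ a.e.},\qquad\int_X\beta_1\ge m.$$
*One can take $N=2$ if $p>2$, and $N=3$ if $1\le p<2$.*

For $p<2$, we use the substitution effect described in the introduction, with a bundle of goods playing the role of firewood.

**Lemma 5.3.** *Let $E\subset X$ be Borel, $\beta_i=L\mathbf 1_E$ for $i<N$, and $\beta_N=\mathbf 1_{X\setminus E}$. Assume (2.3), and set $D:=L\sum_{i<N}\varphi_i-\varphi_N$. Suppose that, for some constant $D_0$, one has $D<D_0$ a.e. in $E$ and $D>D_0$ a.e. in $X\setminus E$. Then, for $K$ large, $\beta$ is the unique solution of (2.2) for the standard utility*
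$$U(b):=K\min\Big\{1,\ b_N+\frac1L\min_{i<N}b_i\Big\}.$$

*Proof.* Adding constants to the prices, we may assume that they are positive and that $D_0=0$. Take $K>\max_X\varphi_N$. Since prices are positive, a maximizer in (2.4) has the form $(sL,\dots,sL,s')$ with $s,s'\ge0$ and $s+s'\le1$. Its payoff is $(s+s')(K-\varphi_N)-sD$. The unique maximizer is thus $(s,s')=(1,0)$ where $D<0$, and $(s,s')=(0,1)$ where $D>0$. We conclude by Lemma 2.2. □

*Proof of Theorem 5.2.* By the product construction of section 2, it is enough to treat $d=1$ when $p\ge1$, and $d=2$ when $p<1$.

**The case $p>2$.** Split $[\frac12,1]$ into $n$ equal intervals $J_k$, and take $A_k=1$ and $L_k=L$. Then $\sum_k\theta_k=Ln^{2-p}$, so Proposition 4.1 applies for $n$ large.

**The case $1\le p<2$.** Let $X=[-1,2]$ and $N=3$. Split $[0,1]$ into equal cells of length $2\ell$, where $\ell^{p-2}\ge4L$. For $y\in[0,1]$, let $s\in[-\ell,\ell]$ be its position relative to the center of its cell. Set $E:=\{y\in[0,1]:|s|<\ell/L\}$, and let $\beta$ be as in Lemma 5.3.

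Let $e$ and $f$ be the functions on $X$ which vanish outside $[0,1]$, are odd in $s$, and satisfy
$$e=\min(Ls,\ell)-s,\qquad f=\frac{\ell-s}2\qquad\text{for }0<s\le\ell.$$
The maps
$$S_1(y):=y+e(y)-1,\qquad S_2(y):=y+e(y)+1,\qquad S_3(y):=y+f(y)$$
are nondecreasing. The endowments $\alpha_i:={S_i}_\#\beta_i$ satisfy $\alpha_1=\mathbf 1_{[-1,0]}$, $\alpha_2=\mathbf 1_{[1,2]}$ and $\alpha_3\le2$. With $\varphi$ given by (2.5), we have
$$D'=h'(f)-L\big[(1+e)^{p-1}-(1-e)^{p-1}\big].$$
This function is odd in $s$ and vanishes outside $[0,1]$. For $0<s<\ell$, we have $0\le e\le2f<\ell$, so
$$D'\ge f^{p-1}-2Le\ge f\,(f^{p-2}-4L)>0.$$
Thus $D$ is a strictly increasing function of $|s|$ on $[0,1]$, and it equals its maximum outside $[0,1]$. Lemma 5.3 applies.

**The case $0<p<1$.** Let $X=[-2,2]^2$. We place $n$ goods near the $n$-th roots of unity $e_1,\dots,e_n$, and squeeze them into thin strips left empty by a last good, which does not move. Thus $N=n+1$.

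Set $G:=\frac1n\sum_{i\le n}c(e_i,\cdot)$. As $n\to\infty$, $G$ converges to the average of $c(e,\cdot)$ over the unit circle, uniformly on $X$ and in $C^2$ near the origin. This average is radial and subharmonic in the plane, hence nondecreasing in $|z|$. Its Hessian at the origin is $\frac p2I$. We can therefore fix $n$, constants $\lambda,\eta>0$, and a closed disc $B'$ centered at $0$ of radius at most $\frac12$, such that
$$\nabla G(0)=0,\qquad D^2G\ge3\lambda I\text{ on }B',\qquad G\ge G(0)+2\eta\text{ on }X\setminus\operatorname{int}B'. \tag{5.6}$$

For $\tau>0$, let $P:=\{z:z_1\in\tau\mathbb Z+[0,\tau/L]\}$. Let $g=g(z_1)$ be the $\tau$-periodic $C^{1,1}$ function with $g''=\lambda(1-L\mathbf 1_P)$ and $\min g=0$. Then $|g'|\le\lambda\tau$ and $\varepsilon:=\max g\le\lambda\tau^2$. Given a closed disc $B\subset B'$ centered at $0$, set $E:=B\cap P$, let $\beta$ be as in Lemma 5.3, and put
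$$\phi_i:=c(e_i,\cdot)-G+g,\qquad i\le n.$$
For $y\in B$, define $S_i(y)$ and $k_{i,y}$ by
$$\nabla h(y-S_i(y))=\nabla\phi_i(y),\qquad k_{i,y}(z):=\phi_i(y)+c(S_i(y),z)-c(S_i(y),y). \tag{5.7}$$

The map $\nabla h$ is a diffeomorphism of $\mathbb R^2\setminus\{0\}$. As $\tau$ and the radius of $B$ tend to $0$, $\nabla\phi_i$ tends to $\nabla h(-e_i)$, uniformly on $B$ and in $L$. So we can fix $B$ and an upper bound for $\tau$, both independent of $L$, such that $S_i$ is well defined and Lipschitz and, for every $y\in B$,
$$|S_i(y)-e_i|\le\tfrac14,\qquad\|D^2k_{i,y}-D^2c(e_i,\cdot)\|\le\lambda\text{ on }B',\qquad|k_{i,y}-c(e_i,\cdot)+G(0)|\le\eta\text{ on }X. \tag{5.8}$$

The function $k_{i,y}-\phi_i$ vanishes at $y$ together with its gradient. By (5.6) and (5.8),
$$D^2(k_{i,y}-\phi_i)\ge\lambda\,\operatorname{diag}(1+L\mathbf 1_P,\,1)\quad\text{a.e. on }B'. \tag{5.9}$$
Hence $k_{i,y}\ge\phi_i$ on $B'$. Also, $y$ is the only critical point of $c(S_i(y),\cdot)-\phi_i$ in $B'$, so $S_i$ is injective. Differentiating (5.7) gives, for a.e. $y\in B$,
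$$D^2h(y-S_i(y))\,DS_i(y)=D^2(k_{i,y}-\phi_i)(y).$$
Since $|y-S_i(y)|\ge\frac14$, (5.9) implies $|\det DS_i|\ge L/M$ a.e. on $E$, for some $M\ge1$ independent of $L$ and $\tau$. By the area formula, $\alpha_i:={S_i}_\#\beta_i\le M$.

For $i\le n$, set $\varphi_i:=\min_{y\in B}k_{i,y}$ on $X$. Then $\varphi_i\ge\phi_i$ on $B'$, with equality on $B$. For $y\in B$, we thus have $\varphi_i\le k_{i,y}$ with equality at $y$, which means that $(S_i(y),y)\in\Gamma_i$. So (2.3) holds for these goods.

The average $\bar\varphi:=\frac1n\sum_{i\le n}\varphi_i$ equals $g$ on $B$. It is nonnegative and $4$-Lipschitz on $B'$. By (5.6) and (5.8), it is at least $\eta$ on $X\setminus\operatorname{int}B'$. If $\varepsilon<\eta$, the function $\chi:=\min(\bar\varphi,\varepsilon)$ is therefore $4$-Lipschitz on $X$ with values in $[0,\varepsilon]$, so that
$$|\chi(y)-\chi(z)|\le4^p\varepsilon^{1-p}|y-z|^p.$$

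Now choose $\tau$ so small that $\varepsilon<\eta$, $\ nL4^p\varepsilon^{1-p}\le\frac12$ and $L|E|\ge|B|/2$. Set $\alpha_N:=\beta_N$ and
$$\varphi_N:=nL\chi+\delta\big(\operatorname{dist}(\cdot,X\setminus E)-\operatorname{dist}(\cdot,E)\big).$$
For $\delta>0$ small, $|\varphi_N(y)-\varphi_N(z)|\le c(y,z)$. Hence (2.3) holds for the last good, with the diagonal plan.

Finally, $\bar\varphi\ge\chi$ with equality on $E$. So $D=nL\bar\varphi-\varphi_N$ is negative in the interior of $E$ and positive outside $E$. Since $|\partial E|=0$, Lemma 5.3 applies, and $\int_X\beta_1\ge|B|/2$. □
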